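\documentclass[reqno]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf e}
\newcommand{\ind}{\mathbf 1}

\title{REM universality without thinning and the Pareto front of linear random energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the vector of linear random energies $H_n(h,\sigma)=\sum_{i=1}^n h_i(\sigma_i-m)$, where $d\ge1$ is fixed and the fields $h_i\in\R^{d+1}$ are i.i.d.\ with a log-concave density. For a single energy, Concetti and Franchini obtained the extremal statistics of the Random Energy Model (REM) after discarding configurations at random. We show that with two or more energies this thinning is unnecessary. Below a facet of their convex hull, the $2^n$ energy vectors, randomly centered and magnified by a factor of order $n/\log n$, converge to a Poisson process with exponential intensity. If $d$ of the energies obey nondegenerate binding constraints, the top levels of the remaining one have REM statistics. If the origin is interior to the support of the fields, the number of Pareto-optimal configurations is asymptotic to an explicit constant times $n^{2d}/(\log n)^d$. For the knapsack problem with independent uniform profits and weights, this number is asymptotic to $\pi^2n^2/(9\log n)$. This disproves the order $n^2$ conjectured by Beier and V\"ocking.
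\end{abstract}
\maketitle

\section{Introduction}

Fix an integer $d\ge1$ and a number $m\in[-1,1]$. Let $h=(h_i)_{i\ge1}$ be i.i.d.\ random vectors $h_i=(h_i^0,\dots,h_i^d)$, and set
\begin{equation}
H_n(\sigma)=H_n(h,\sigma):=\sum_{i=1}^n h_i(\sigma_i-m)\in\R^{d+1},\qquad \sigma\in\{-1,1\}^n .
\end{equation}
Each coordinate $H_n^j$ is a linear random energy of the kind studied by Concetti and Franchini \cite{CF1,CF2}.

REM universality is the principle that correlated energy levels, suitably observed, behave like the independent levels of Derrida's model \cite{Der}. Its local form concerns exponentially small windows in the bulk of the spectrum. It was proposed in \cite{BM} and proved for many models in \cite{BCMN,BK}. A second form, due to Ben Arous, Gayrard and Kuptsov \cite{BGK}, concerns a random sample of configurations. For the linear energy, \cite{CF1,CF2} treat samples of exponential size: after an $h$-dependent centering, the highest sampled levels converge to a Poisson point process (PPP) with exponential intensity.

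For one energy, some thinning is needed. On the full cube, the distances from the maximum are the subset sums of the numbers $2|h_i|$, and these satisfy exact additive relations. We ask whether a second linear energy can take over the role of the thinning. Do competing linear energies on the full cube have REM extremes? If so, how many configurations are extremal, in the sense that no other configuration improves all the energies at once? We answer both questions under the following hypothesis, which is in force throughout.

\begin{assu}\label{as}
The vector $h_1$ has a log-concave density $f$ on $\R^{d+1}$.
\end{assu}

Let $\Theta$ be the open set of unit vectors $\theta$ for which the hyperplane $\theta^\perp$ meets the interior of the support of $f$. For $\theta\in\Theta$, define
\begin{equation}
\kappa(\theta):=\int_{\theta^\perp}f,\qquad s=s_n:=\frac{6d}{\pi^2}\log n,\qquad \tau=\tau_n(\theta):=\frac{s}{n\kappa(\theta)} .
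\end{equation}
The convex hull $\mathcal Z_n$ of the energy vectors is a zonotope. For $n>d$, its facets almost surely have the following description. Choose $B\subset\{1,\dots,n\}$ with $|B|=d$, and one of the two unit vectors $\theta$ orthogonal to $h_B:=(h_i)_{i\in B}$. The facet with outer normal $\theta$ consists of the points
\begin{equation}
z(\omega):=\sum_{i\notin B}h_i\big(\sign(\theta\cdot h_i)-m\big)+\sum_{i\in B}h_i(\omega_i-m),\qquad \omega\in[-1,1]^B .
\end{equation}
Almost surely $\theta\in\Theta$, since the fields lie in the interior of the support. The first theorem describes the full spectrum just below a facet.

\begin{thm}\label{t:local}
Let $B=\{1,\dots,d\}$. Condition on linearly independent values of $h_B$ with normal $\theta\in\Theta$, and fix $\omega\in[-1,1]^B$. There are $h$-measurable variables $T_n$, with $T_n/s_n\to\pi^2/12$ in probability, such that
\[
\sum_{\sigma\in\{-1,1\}^n}\delta_{(H_n(\sigma)-z(\omega))/\tau+T_n\theta}
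\]
converges in distribution to a PPP on $\R^{d+1}$ with intensity $e^{-\theta\cdot\xi}d\xi$.
\end{thm}

We next let $d$ of the energies select the configurations. Fix $\vartheta\in\Theta$ with positive coordinates $\vartheta_0,\dots,\vartheta_d$, and put
\begin{equation}
b_j:=\E\big[h_1^j(\sign(\vartheta\cdot h_1)-m)\big],\qquad
\mathcal G_n:=\{\sigma:H_n^j(\sigma)\ge nb_j,\ 1\le j\le d\},\qquad
\lambda_n:=\vartheta_0\kappa(\vartheta)\frac n{s_n}.
\end{equation}
Thus the thresholds are parametrized by their Lagrange multipliers $\vartheta_j/\vartheta_0>0$. For standard Gaussian fields, this covers every $b\in(0,\infty)^d$ with $|b|^2<2/\pi$.

\begin{thm}[REM universality]\label{t:rem}
There are $h$-measurable variables $A_n$ such that
\[
\sum_{\sigma\in\mathcal G_n}\delta_{\lambda_n(H_n^0(\sigma)-A_n)}
\]
converges in distribution, as a point process on $(-\infty,\infty]$, to a PPP with intensity $e^{-x}dx$. For fixed $k$, the Hamming distances between the $k$ highest configurations of $\mathcal G_n$, divided by $s_n$, converge to $1$ in probability.
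\end{thm}

\begin{cor}[Poisson--Dirichlet weights]\label{c:pd}
For $\beta>1$, the ranked Gibbs weights on $\mathcal G_n$, proportional to $e^{\beta\lambda_nH_n^0(\sigma)}$, converge in law to $\mathrm{PD}(1/\beta,0)$.
\end{cor}

\begin{remark}
Maximizing $H_n^0$ on $\mathcal G_n$ is a random integer program. For uniform or Gaussian data, its value is known to lie within $O(\log^2n/n)$ of the linear relaxation \cite{Lue,DF,BDHT}. Theorem \ref{t:rem} resolves the individual levels, on the finer scale $\log n/n$.
\end{remark}

We say that $\sigma'\ne\sigma$ \emph{dominates} $\sigma$ if $H_n^j(\sigma')\ge H_n^j(\sigma)$ for all $j$. Undominated configurations are called \emph{Pareto-optimal}, and $\mathcal P_n$ denotes their number. Let $V$ be the $d$-volume of the parallelepiped spanned by $h_1,\dots,h_d$, and let $\theta$ be its unit normal with $\sum_j\theta_j>0$. Set
\begin{equation}
K:=\E\Big[V\kappa(\theta)^d\prod_{j=0}^d\max(\theta_j,0)\Big].
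\end{equation}
Our main result is the following.

\begin{thm}[Size of the Pareto front]\label{t:par}
If the origin is interior to the support of $f$, then
\[
\frac{(\log n)^d}{n^{2d}}\,\mathcal P_n\longrightarrow\frac K{d!}\Big(\frac{\pi^2}{3d}\Big)^d\qquad\text{in }L^1 .
\]
For standard Gaussian fields, the limit equals $\frac1{d!}\big(\frac{\pi}{12d}\big)^d$.
\end{thm}

\begin{cor}[Uniform knapsack]\label{c:knap}
Let $d=1$ and let $h_1$ be uniform on $[0,1]\times[-1,0]$. Then $n^{-2}(\log n)\mathcal P_n\to\pi^2/9$ in $L^1$.
\end{cor}

\begin{remark}
For independent coefficients with bounded densities on $[-1,1]$, the bound $\E\mathcal P_n=O(n^{2d})$ is due to \cite{BRV} for $d=1$ and to Moitra and O'Donnell \cite{MO} in general; see also \cite{BR}. A lower bound of order $n^d$ for symmetric fields is proved in \cite{BGRR}. For $d=1$, the order $n^2$ is attained when an adversary chooses one objective \cite{BV04}. On the basis of experiments, Beier and V\"ocking \cite{BV06} conjectured the order $n^2$ also for knapsacks with independent uniform profits and weights. This is the model of Corollary \ref{c:knap}, so the true order is smaller by a factor $\log n$.
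\end{remark}

\subsection{Sketch of the proof}
Near a facet, only spins with small $|\theta\cdot h_i|$ can be flipped. In units of $\tau$, their costs approximately form a Poisson process of rate $s$. There are about $e^{\pi^2s/6}=n^d$ sets of flips with total cost at most $\pi^2s/12$. Each flip also moves the energy vector by a distance of order one along the facet. Asking these moves to add up to a prescribed vector, within $\tau$, retains a fraction $n^{-d+o(1)}$ of the sets. This requirement acts as the thinning. A moment computation gives a Poisson limit with a random factor in its intensity, which we absorb into the centering, as in \cite{CF1}.

There are of order $n^d$ facets, and the Poisson limit predicts of order $\tau^{-d}$ Pareto optima below a positive fraction of them. Local convergence yields only the lower bound. For the upper bound, we deform the fields slightly so that Pareto optima at Hamming distance $r$ have energies separated by at least $\e r/n$. Neighboring optima typically differ in a number of spins of order $\log n$, and a packing argument then gives uniform integrability.

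Several ingredients come from earlier work. Hitting a target by flipping variables of small reduced cost is the method of \cite{Lue,DF}. Our treatment of linearly dependent configurations follows \cite{BCMN,BK}. The deformation is a continuous relative of the weight shift in Ta-Shma's proof of the isolation lemma \cite{TS}.

\subsection{Organization of the paper}
Section \ref{s:cheap} states Proposition \ref{p:main}, a stronger form of Theorem \ref{t:local}. Assuming it, we prove Theorem \ref{t:rem} and its corollary in Section \ref{s:rem}, and Theorem \ref{t:par} and its corollary in Section \ref{s:par}. Section \ref{s:local} proves the proposition.

\subsection{Main notation}
Positive constants $c,C$ do not depend on $n$ and may change between lines. We write $\one=(1,\dots,1)\in\R^{d+1}$, $\dist$ for Hamming distance, $\hat\nu$ for the characteristic function of $\nu$, and $a(S)=\sum_{i\in S}a_i$. We use freely that a log-concave density is continuous off the boundary of its support and satisfies $f(v)\le Ce^{-|v|/C}$. In particular, $\kappa$ is bounded, positive and, by dominated convergence, continuous on $\Theta$.

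\section{The cheap spins}\label{s:cheap}

Condition on $h_B$, with normal $\theta\in\Theta$. For $i\notin B$, put $\sigma_i^*=\sign(\theta\cdot h_i)$ and decompose the effect of flipping this spin as
\[
-2\sigma_i^*h_i=g_i-\tau a_i\theta,\qquad g_i\in\theta^\perp,\quad a_i\ge0 .
\]
With $S=\{i\notin B:\sigma_i\ne\sigma_i^*\}$, we have
\begin{equation}\label{e:dec}
H_n(\sigma)-z(\omega)=g(S)-y-\tau a(S)\theta,\qquad y=\sum_{i\in B}(\omega_i-\sigma_i)h_i .
\end{equation}
The $2^d$ values of $y$ are the \emph{targets}. Spin $i$ is \emph{cheap} if $a_i\le s^3$, and $\Pi$ denotes the set of pairs $(a_i,g_i)$ of the cheap spins. By the \emph{Poisson model} we mean the PPP on $[0,s^3]\times\theta^\perp$ with intensity $s\,da\,\nu_\theta(g)dg$, where
\[
\nu_\theta(g):=\frac{f(g/2)+f(-g/2)}{2^{d+1}\kappa(\theta)} .
\]

\begin{lem}\label{l:couple}
Uniformly for $\theta$ in a compact subset of $\Theta$, the total variation distance between $\Pi$ and the Poisson model is $O(s^8/n)$.
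\end{lem}

\begin{proof}
By compactness, there are $r,c>0$ such that each $\theta^\perp$ contains a point $o$ with $f\ge c\|f\|_\infty$ on the ball of radius $r$ about $o$. Log-concavity gives
\begin{equation}\label{e:lc}
f\big((1-\eta)v+\eta o+w\big)\ge c^\eta f(v),\qquad 0<\eta<1,\quad |w|\le\eta r .
\end{equation}
For small real $x$, put $f_x(v)=f(v+x\theta)$ on $\theta^\perp$ and $\eta=|x|/r$. Taking $w=0$ and $w=x\theta$ shows that both $f_0$ and $f_x$ dominate $c^\eta f_0((\cdot-\eta o)/(1-\eta))$, whose integral is $(1-O(\eta))\kappa$. Applying \eqref{e:lc} at $v+x\theta$ with $w=-(1-\eta)x\theta$ gives $\int f_x\le(1+O(\eta))\kappa$. Hence $\int|f_x-f_0|=O(|x|)$.

The pair $(a_i,g_i)$ has density $2^{-d-1}\tau[f_{\tau a/2}(-g/2)+f_{-\tau a/2}(g/2)]$. The intensity of $\Pi$ is therefore within $O(s^7\tau)$ in $L^1$ of that of the Poisson model. Each spin is cheap with probability $p=O(s^4/n)$, and Poisson approximation costs a further $O(np^2)$.
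\end{proof}

The next lemma applies to $\nu_\theta$, uniformly on compact subsets of $\Theta$.

\begin{lem}\label{l:four}
Let $\nu$ be a probability density on $\R^d$ with $\nu(g)\le C_0e^{-|g|/C_0}$. With constants depending only on $C_0$ and $d$, we have $|\hat\nu(t)|\le e^{-c\min(|t|^2,1)}$ and $\int|\hat\nu|^2\le C$. Moreover, for $j\ge1$,
\[
\nu^{*j}\le Cj^{-d/2},\qquad |\nu^{*j}(x)-\nu^{*j}(x')|\le Cj^{-(d+1)/2}(1+|x-x'|).
\]
\end{lem}

\begin{proof}
A ball of fixed radius has $\nu$-mass at least $1/2$. For any phase $\phi$, the part of this ball where $t\cdot g-\phi$ is within $\eta\min(|t|,1)$ of $2\pi\mathbb Z$ has volume $O(\eta)$. Its mass is at most $1/4$ for a small fixed $\eta$, which gives the first bound. The second is Plancherel's identity. The last two are clear for $j=1$. For $j\ge2$ they follow by Fourier inversion, splitting the integral at $|t|=1$.
\end{proof}

\begin{prop}\label{p:main}
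Let $\theta=\theta^{(n)}$ converge to $\bar\theta\in\Theta$, and let $\ell=\ell^{(n)}$ be bounded with $\theta\cdot\ell=1$. Let $\mathcal Y_n\subset\theta^\perp$ consist of a fixed number $J$ of points, of norm $O(s^{1/4})$ and at mutual distance at least $n^{-1/2}$. In the Poisson model there is a variable $T$, determined by $n,\theta,J$ and the process, such that $T/s\to\pi^2/12$ in probability and the following holds. Let $\Xi_n$ be the process of the points
\[
\xi(S,y):=\tau^{-1}(g(S)-y)-a(S)\theta+T\ell,\qquad S\ne\emptyset,\quad y\in\mathcal Y_n .
\]
\begin{enumerate}
\item $\Xi_n$ converges in distribution to a PPP with intensity $e^{-\bar\theta\cdot\xi}d\xi$.
\item For each $\e>0$ there are a constant $C$ and events $\Omega_n$ such that, for large $n$, $\PP(\Omega_n)\ge1-\e$ and
\[
\E\big[\ind_{\Omega_n}\Xi_n\{\xi:|\xi-x|\le1\}\big]\le Ce^{-\theta\cdot x}\qquad\text{for all }x\in\R^{d+1}.
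\]
\item With probability tending to one, any two points $\xi(S,y)$, $\xi(S',y')$ in a given compact set satisfy $|S\triangle S'|=(1+o(1))s$.
\end{enumerate}
\end{prop}

The proposition holds along every such sequence of data. By passing to subsequences, its conclusions are therefore uniform in the data. When we apply it to the spin system, we write $\xi(\sigma)=(H_n(\sigma)-z(\omega))/\tau+T\ell$, in agreement with \eqref{e:dec}. Note that $\theta\cdot\xi(\sigma)=T-a(S)$.

\section{Proof of Theorem \ref{t:rem}}\label{s:rem}

The constraints select a facet that depends on all the fields. We show that this selection does not affect the law of the cheap spins in the limit.

Put $\tilde h_i=(h_i^1,\dots,h_i^d)$ and $\rho=sn^{-1/2}$. Let $\mathfrak B$ be the set of values of $h_B$ that have a normal $\theta$ with $|\theta-\vartheta|\le\rho$. Let $\mathcal E_B$ be the event that $h_B\in\mathfrak B$ and that, for some $\omega\in(-1,1)^B$, the last $d$ coordinates of $z(\omega)$ equal $nb$. On this event, the highest point of $\mathcal Z_n$ on the line $\R\times\{nb\}$ is interior to the corresponding facet. The events $\mathcal E_B$ are thus almost surely disjoint.

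\begin{lem}\label{l:facet}
$\PP(\bigcup_B\mathcal E_B)\to1$.
\end{lem}

\begin{proof}
Consider the convex function $\phi(u,h_i)=|h_i^0+u\cdot\tilde h_i|-mu\cdot\tilde h_i-u\cdot b$ of $u\in\R^d$. Its subgradients are bounded by $C(1+|h_i|)$. At $u^*=(\vartheta_j/\vartheta_0)_{j\ge1}$, its expectation has gradient zero and positive definite Hessian $2\int vv^{\mathsf T}f(-u^*\cdot v,v)\,dv$. Under these conditions, the central limit theorem for convex $M$-estimators \cite{Nie} states that $\sum_i\phi(\cdot,h_i)$ has a minimizer $\hat u$ with probability tending to one, and that $\sqrt n(\hat u-u^*)$ is asymptotically normal.

Optimality gives $\omega\in[-1,1]^n$ with $\sum_i(\omega_i-m)\tilde h_i=nb$, where $\omega_i=\sign(h_i^0+\hat u\cdot\tilde h_i)$ whenever this sign is nonzero. By general position, $B=\{i:|\omega_i|<1\}$ has at most $d$ elements. With probability tending to one both signs occur, so $\omega_i\ne m$ for some $i\notin B$. If $|B|<d$, then $\sum_{i\notin B}(\omega_i-m)\tilde h_i-nb$ lies in the proper subspace spanned by $(\tilde h_i)_{i\in B}$. For each such choice of $B$ and signs, this has probability zero.
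\end{proof}

\begin{lem}\label{l:decouple}
The law of the triple $(h_B,\omega,\Pi)$ of the selected facet is within $o(1)$ in total variation of a law with the following properties.
\begin{enumerate}
\item We have $h_B\in\mathfrak B$ and $\max_{i\in B}|h_i|\le s^{1/4}$. The targets are at distance at least $n^{-1/2}$ from each other and from the origin.
\item Given $(h_B,\omega)$, the process $\Pi$ follows the Poisson model.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $B$ and condition on $h_B\in\mathfrak B$. Put $Y=\sum_{i\notin B}(\sigma_i^*-m)\tilde h_i$ and $\Delta=|\det(\tilde h_i)_{i\in B}|$. The event $\mathcal E_B$ says that $Y=nb-\sum_{i\in B}(\omega_i-m)\tilde h_i$ for some $\omega\in(-1,1)^B$.

Except with probability $e^{-cs^4}$, there are at most $2s^4$ cheap spins. Generate the other fields from an i.i.d.\ sequence independent of the cheap ones. Let $Y'$ be the contribution of the first $n-d-\lceil2s^4\rceil$ terms of this sequence. Outside the exceptional event, $Y=Y'+R$, where $(R,\Pi)$ is independent of $Y'$ and $\E|R|\le Cs^4$.

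Choose a sign $\varsigma$ with $|\varsigma-m|\ge1$. Except with probability $e^{-cn}$, at least $cn$ terms of $Y'$ have $\sigma_i^*=\varsigma$. Given the signs, Lemma \ref{l:four} applies to these terms. Up to mass $e^{-cn}$, the law of $Y'$ therefore has a density $q$ with
\[
q\le Cn^{-d/2},\qquad |q(x)-q(x')|\le Cn^{-(d+1)/2}(1+|x-x'|).
\]
Write $q_\omega=q(nb-\sum_{i\in B}(\omega_i-m)\tilde h_i)$. We change variables from $Y'$ to $\omega$ and remove the shift $R$. For every measurable $0\le\Phi\le1$, this gives
\begin{equation}\label{e:transfer}
\E[\ind_{\mathcal E_B}\Phi(h_B,\omega,\Pi)\mid h_B]
=\Delta\int_{(-1,1)^B}q_\omega\,\E[\Phi(h_B,\omega,\Pi)\mid h_B]\,d\omega
+O\big(\Delta s^4n^{-(d+1)/2}+n^{-d-1}\big).
\end{equation}

On $\mathfrak B$ we have $|\vartheta\cdot h_i|\le\rho|h_i|$ for all $i\in B$. In polar coordinates, for $F\ge0$,
\begin{equation}\label{e:polar}
\E\big[F(|h_1|)\ind_{\{|\vartheta\cdot h_1|\le\rho|h_1|\}}\big]\le C\rho\int_0^\infty F(r)r^de^{-r/C}dr .
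\end{equation}
Since $\Delta\le\prod_{i\in B}|h_i|$, the errors in \eqref{e:transfer}, integrated over $\mathfrak B$ and summed over $B$, total $O(s^{d+4}n^{-1/2})$. So, up to $o(1)$, the pair $(h_B,\omega)$ has law $\binom nd\ind_{\mathfrak B}\Delta q_\omega\,d\omega\,\PP(dh_B)$, and $\Pi$ has its original law given $h_B$. This measure has mass $1+o(1)$ by Lemma \ref{l:facet}. Lemma \ref{l:couple} now gives (2).

For (1), we apply \eqref{e:polar} to this measure. The event $\max|h_i|>s^{1/4}$ has mass $O(s^de^{-cs^{1/4}})$. If two targets are within $n^{-1/2}$, then $\Delta\le n^{-1/2}\prod_{j\in B\setminus\{i\}}|h_j|$ for some $i$, so this event has mass $O(s^dn^{-1/2})$. Finally, the set of $\omega$ for which a target has norm below $n^{-1/2}$ has volume at most $Cn^{-d/2}/\Delta$. This event has mass $O(s^dn^{-d/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rem} and Corollary \ref{c:pd}]
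By Lemma \ref{l:decouple}, we may apply Proposition \ref{p:main} at the selected facet, with $\bar\theta=\vartheta$ and $\ell=(1/\theta_0,0,\dots,0)$. Then $\sigma\in\mathcal G_n$ exactly when $\xi^j(\sigma)\ge0$ for $1\le j\le d$. Define
\[
X(\sigma):=\theta_0\xi^0(\sigma)+\sum_{j=0}^d\log\theta_j=\frac{\theta_0}{\tau}\big(H_n^0(\sigma)-A_n\big),
\qquad A_n:=z^0(\omega)-\frac\tau{\theta_0}\Big(T+\sum_{j=0}^d\log\theta_j\Big).
\]
Set $A_n=0$ if no facet is selected. Note that $\theta_0/(\tau\lambda_n)\to1$.

We first remove the configurations of $\mathcal G_n$ that do not appear in $\Xi_n$. Fix $\beta'>1$. On $\mathcal G_n$ we have $X\le T-a(S)$. The sum of $e^{\beta'X}$ over configurations that flip a spin which is not cheap is therefore at most
\[
2^de^{\beta'T-(\beta'-1)s^3}\exp\Big(\sum_{i\notin B}e^{-a_i}\Big).
\]
This tends to zero in probability, because $T/s$ and $s^{-1}\sum e^{-a_i}$ are tight. If instead $S=\emptyset$ and $\sigma\in\mathcal G_n$, then $y^j\le0$ for $j\ge1$. Since $\theta\cdot y=0$, we get $y^0\ge c|y|$, so $X\le T-cn^{-1/2}/\tau\to-\infty$.

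For each $R$, the function $e^{-\theta\cdot\xi}$ is integrable on $\{\xi^0\ge-R,\ \xi^1,\dots,\xi^d\ge0\}$, with uniformly small tails. By Proposition \ref{p:main}(2), the points of $\Xi_n$ in this region lie in a fixed compact set with probability arbitrarily close to one. By (1), their values of $X$ converge to a PPP. Integrating out $\xi^1,\dots,\xi^d$ shows that its intensity is $e^{-x}dx$. Part (3) gives the Hamming distances, and the theorem follows.

For the corollary, take $1<\beta'<\beta$. By (2), the sum of $e^{\beta'X}$ over the remaining configurations with $X<-R$ has expectation at most $Ce^{-(\beta'-1)R}$ on $\Omega_n$. Hence the Gibbs weights converge to the normalized weights $e^{\beta x}$ of the limiting PPP. Their ranked law is $\mathrm{PD}(1/\beta,0)$ \cite{PY}.
\end{proof}

\section{Proof of Theorem \ref{t:par}}\label{s:par}

For each $B$, we now take the normal with $\theta\cdot\one>0$ and call its facet $F_B$. Let $\pr$ be the orthogonal projection onto $\one^\perp$. The sets $\pr F_B$ cover $\pr\mathcal Z_n$ and have disjoint interiors. The volume of $\pr F_B$ is $2^dV\gamma$, where $V$ is the volume spanned by $h_B$ and $\gamma=\theta\cdot\one/\sqrt{d+1}$.

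Put $t=s/n$. For each $B$, tile $\one^\perp$ by half-open cubes of side $t$, anchored at $\pr z(0)$. The position of the tiling relative to the facet then depends only on $h_B$. If a cube $Q$ meets $\pr F_B$, the \emph{column} $(B,Q)$ is the set of $\sigma$ with $\pr H_n(\sigma)\in Q\cap\pr F_B$. The column is \emph{inner} if $Q$ lies in $\pr F_B$, at distance at least $n^{-1/2}$ from its boundary.

The columns cover $\{-1,1\}^n$, and the inner ones are disjoint. For fixed $h_B$, there are $(2^dV\gamma+o(1))t^{-d}$ inner columns and $o(t^{-d})$ others. The total is always at most $C(1+\max_{i\in B}|h_i|)^dt^{-d}$. The convergence in Theorem \ref{t:par} is equivalent to
\begin{equation}\label{e:goal}
W_n:=\binom nd^{-1}t^d\,\mathcal P_n\longrightarrow2^dK\qquad\text{in }L^1 .
\end{equation}

\subsection{The lower bound}
This subsection uses only Assumption \ref{as}. Let $N_{B,Q}$ count the Pareto optima in a column, and let $N'_{B,Q}$ count those with $a(S)\le s^3$. If all $\theta_j>0$, a dominating configuration has a smaller value of $a(S)$. In that case $N'_{B,Q}$ depends only on $h_B$ and $\Pi$.

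\begin{lem}\label{l:col}
For almost every $h_B$, along any sequence of inner columns, $N_{B,Q}$ and $N'_{B,Q}$ converge in conditional law to a variable $N_\infty$. Its law depends only on $\theta$, and its mean is $\kappa(\theta)^d\gamma^{-1}\prod_j\max(\theta_j,0)$.
\end{lem}

\begin{proof}
Take $z(\omega)$ above the center of $Q$ and $\ell=\one/(\theta\cdot\one)$. Apply Lemma \ref{l:couple} and Proposition \ref{p:main}. In the variable $\xi$, the column is a cylinder parallel to $\one$ over a cube of side $\kappa(\theta)$. Let $N_\infty$ count the undominated points of the limiting PPP in this cylinder.

For large $R$, with probability close to one, the cylinder contains a point with $\theta\cdot\xi\ge-R$, by (1), and none with $\theta\cdot\xi>R$, by (2). The first point dominates every configuration of the column with $\theta\cdot\xi<-R-C$. All candidates thus lie in a fixed compact set.

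Suppose that some $\theta_j<0$. Every translate of the positive orthant then has infinite limiting intensity. By (1), all candidates are dominated with probability tending to one, and $N_\infty=0$.

Suppose now that all $\theta_j>0$. A point dominating a candidate lies in a fixed translate of the positive orthant. This excludes flips that are not cheap, for which $\theta\cdot\xi\le T-s^3$. It also excludes $S=\emptyset$, for which $\theta\cdot\xi=T$ while $|\xi|\ge n^{-1/2}/\tau-CT$. By (2), the remaining points of the translate lie in a large ball with probability close to one. The count restricted to this ball is almost surely continuous at the limiting PPP, so (1) gives the convergence.

In the limit, a point at $\xi$ is undominated with probability $\exp(-e^{-\theta\cdot\xi}/\prod_j\theta_j)$. Multiplying by $e^{-\theta\cdot\xi}$ and integrating along a line parallel to $\one$ gives $\gamma^{-1}\prod_j\theta_j$. Mecke's formula yields the mean.
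\end{proof}

\begin{lem}\label{l:lower}
For each $\e>0$, $\PP(W_n\ge2^dK-\e)\to1$.
\end{lem}

\begin{proof}
Fix $M$. Put $Y_B=t^d\sum_{Q\text{ inner}}\min(N'_{B,Q},M)$ if all $\theta_j>0$, and $Y_B=0$ otherwise. Then $Y_B\le2^dMV$ and $W_n\ge\binom nd^{-1}\sum_BY_B$. Lemma \ref{l:col} gives $\lim_M\lim_n\E Y_B=2^dK$.

Let $B,B'$ be disjoint, and condition on generic $h_B,h_{B'}$. For large $n$, no spin of either set is cheap for the other. The cheap fields for $B$ and for $B'$ lie in two nonparallel slabs. Each slab has probability $O(s^4/n)$, and their intersection has probability $O(s^8/n^2)$. By Poisson approximation on their union, the two families of cheap fields are asymptotically independent in total variation. Dominated convergence gives $\mathrm{Cov}(Y_B,Y_{B'})\to0$.

Only a fraction $O(1/n)$ of the pairs $B,B'$ intersect. The variance of $\binom nd^{-1}\sum_BY_B$ therefore tends to zero.
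\end{proof}

\subsection{The upper bound}
Assume now that the origin is interior to the support. Then $\Theta$ is the whole sphere, and $ct\le\tau\le Ct$. Call $\sigma$ \emph{$\delta$-optimal} if
\[
\min_j\big(H_n^j(\sigma')-H_n^j(\sigma)\big)<-\delta\dist(\sigma,\sigma')\qquad\text{for all }\sigma'\ne\sigma .
\]
Such configurations are Pareto-optimal. Let $\mathcal P_n^\delta$ be their number. If $\sigma$ and $\sigma'$ are both $\delta$-optimal, the difference of their energy vectors has one coordinate above $\delta\dist(\sigma,\sigma')$ and one below $-\delta\dist(\sigma,\sigma')$. Hence
\begin{equation}\label{e:sep}
|\pr H_n(\sigma)-\pr H_n(\sigma')|\ge\delta\dist(\sigma,\sigma').
\end{equation}

\begin{lem}\label{l:shift}
For all sufficiently small $\delta$ and all $n$, $\E\mathcal P_n\le e^{Cn\delta}\,\E\mathcal P_n^\delta$.
\end{lem}

\begin{proof}
Fix $\sigma$ and put $w_i=-\sigma_ih_i$. Flipping the spins of a set $I$ changes $H_n$ by $2w(I)$. So $\sigma$ is Pareto-optimal exactly when $w(I)$ has a negative coordinate for every $I\ne\emptyset$.

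Choose $r>0$ with $f(\pm r\one)>0$, set $\eta=\delta/(2r)$, and apply the map $w\mapsto(1-\eta)w-\eta r\one$ to every $w_i$. This replaces $2w(I)$ by $2(1-\eta)w(I)-\delta|I|\one$. It thus maps the event that $\sigma$ is Pareto-optimal injectively into the event that $\sigma$ is $\delta$-optimal. As in \eqref{e:lc}, the joint density at the image is at least $c^{\eta n}$ times its original value. The Jacobian is $(1-\eta)^{(d+1)n}$. Summing over $\sigma$ proves the claim.
\end{proof}

Fix $\e>0$ and take $\delta=\e/n$. Let $N^\e_{B,Q}\le N_{B,Q}$ count the $\delta$-optimal configurations in a column.

\begin{lem}\label{l:ui}
For large $n$, every column satisfies $N^\e_{B,Q}\le C_\e s^d$. If $\max_{i\in B}|h_i|\le s^{1/4}$, then also $\E[(N^\e_{B,Q})^2\mid h_B]\le C_\e$.
\end{lem}

\begin{proof}
By \eqref{e:sep} and a volume comparison, a family of $\delta$-optimal configurations in one column, with mutual Hamming distances at least $L$, has at most
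\begin{equation}\label{e:pack}
C\big(1+s/(\e L)\big)^d
\end{equation}
elements. The case $L=1$ is the first claim.

For the second, let $z=z(\omega)$ maximize $\one\cdot z$ over the part of $F_B$ above the closure of $Q$. Fix one of its targets $y$, and an integer $1\le k\le s$. We work in the Poisson model, at a cost in probability of at most $n^{-1/2}$.

\emph{Step 1: the optima are close to $z$.} Apply Proposition \ref{p:main}(1) with $\mathcal Y_n=\{y\}$ and $\ell=\theta$. Since $\pi^2/12<1$, for large $n$ there is, with probability at least $1/2$, a set $S$ with $a(S)\le s$ and $|g(S)-y|\le\tau$. This holds uniformly in the data, and the event involves only costs in $[0,s]$.

Now color the Poisson points independently and uniformly with $k$ colors. After division of the costs by $k$, the color classes restricted to $[0,s]$ are independent copies of the original process on $[0,s]$. So, except with probability $2^{-k}$, some $S$ has $a(S)\le ks$ and $|g(S)-y|\le\tau$. By \eqref{e:dec}, this gives an energy vector within $2ks\tau$ of $z$.

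By the choice of $z$, every energy vector of the column has the form $z-x\one+v$ with $x\ge0$ and $|v|\le\sqrt d\,t$. It is dominated if $x>2ks\tau+\sqrt d\,t$. All Pareto optima of the column are therefore within $Cks\tau$ of $z$. In particular, outside $B$ they flip only cheap spins.

\emph{Step 2: the optima differ in many spins.} Take two such optima that agree on $B$, and let $I$ be the set where they differ. For a constant $C_1$ and some choice of signs,
\[
a(I)\le C_1ks,\qquad \Big|\sum_{i\in I}\pm g_i\Big|\le C_1ks\tau .
\]
The expected number of $j$-element sets of cost at most $x$ is $(sx)^j/j!^2$, for $x\le s^3$. Put $\eta=\alpha/k$ with $0<\alpha<1$. The probability that a nonempty $I$ as above has $|I|\le\eta s$ is at most
\[
C(ks\tau)^d\sum_{j\le\eta s}\frac{(2C_1ks^2)^j}{j!^2}
\le C(ks\tau)^d\,\eta^{-2\eta s}\exp\big(2\eta s\sqrt{2C_1k}\big).
\]
Here we inserted the factor $\eta^{2j-2\eta s}\ge1$ and used $\sum_jx^j/j!^2\le e^{2\sqrt x}$. For a small fixed $\alpha$, the product of the last two factors is at most $e^{s/2}=n^{3d/\pi^2}$. The whole bound is then at most $n^{-1/2}$.

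We apply \eqref{e:pack} with $L=\alpha s/k$ to each of the $2^d$ spin patterns on $B$, and obtain
\[
\PP\big(N^\e_{B,Q}>C_\e k^d\mid h_B\big)\le2^{-k}+2n^{-1/2},\qquad 1\le k\le s .
\]
Together with the first claim, this bounds the second moment.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:par}]
By symmetry, $\binom nd^{-1}\E\mathcal P_n^\delta\le\E\sum_QN^\e_{B,Q}$ for a fixed $B$. By the first part of Lemma \ref{l:ui}, the event $\max_{i\in B}|h_i|>s^{1/4}$ contributes $O(t^{-d}s^de^{-cs^{1/4}})=o(t^{-d})$. On its complement, the counts are uniformly integrable given $h_B$. Lemma \ref{l:col} and the reverse Fatou lemma give
\[
\limsup_n\,t^d\,\E\sum_QN^\e_{B,Q}\le\E\big[2^dV\gamma N_\infty\big]=2^dK .
\]
By Lemma \ref{l:shift}, $\limsup\E W_n\le e^{C\e}2^dK$, with $C$ independent of $\e$. Letting $\e\to0$ gives $\limsup\E W_n\le2^dK$. Lemma \ref{l:lower} gives $\E(2^dK-W_n)_+\to0$, and \eqref{e:goal} follows.

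For standard Gaussian fields, $\kappa=(2\pi)^{-1/2}$, and $\theta$ is uniform on a hemisphere and independent of $V$. Gram--Schmidt orthogonalization and polar coordinates give
\[
\E V=2^{d/2}\,\Gamma\big(\tfrac d2+1\big),\qquad
\E\prod_j\max(\theta_j,0)=\frac{\Gamma(\frac{d+1}2)}{2^d\pi^{(d+1)/2}\,d!}.
\]
By the duplication formula, $K=(4\pi)^{-d}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:knap}]
For $h_1=(u,-v)$, we have $V=|h_1|$, $\theta=(v,u)/|h_1|$ and $\kappa(\theta)=|h_1|/\max(u,v)$. Hence $K=\E\min(u,v)=1/3$. Write $k_n=\E\mathcal P_n$. By Lemma \ref{l:lower}, it suffices to prove $k_n\le(1+o(1))\pi^2n^2/(9\log n)$.

Consider $N$ fields uniform on $[-1,1]^2$, for which the same computation gives $K=1/12$. A field whose coordinates have equal signs fixes its spin in every Pareto optimum. Replacing a field by its negative does not change the number of optima. So, with $X$ binomial of parameters $N$ and $1/2$, Theorem \ref{t:par} gives
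\begin{equation}\label{e:bin}
\E k_X\sim\frac{\pi^2N^2}{36\log N}.
\end{equation}

Next, averaging over $\sigma$ gives $k_n=2^nq_n$. Here $q_n$ is the probability that no nonempty subset of $n$ independent symmetrized fields has its sum in $[0,\infty)^2$. This event is preserved when a field is deleted. The Loomis--Whitney inequality for product probability spaces \cite{Fin} bounds the $n$-th power of the probability of an event in $n+1$ variables by the product of the probabilities of its $n+1$ projections. Thus $q_{n+1}^n\le q_n^{n+1}$, and $k_n^{1/n}$ is nonincreasing.

Take $N=2(n-\lceil n^{2/3}\rceil)$. With probability tending to one, $n-2n^{2/3}\le X\le n$, and then $k_X\ge k_n^{1-2n^{-1/3}}$. The required bound follows from \eqref{e:bin}, because $n^{-1/3}\log n\to0$.
\end{proof}

\section{Proof of Theorem \ref{t:local}}\label{s:local}

It remains to prove Proposition \ref{p:main}. We work in the Poisson model, where the marks $g_i$ are i.i.d.\ with even density $\nu=\nu_\theta$ and independent of the costs. We identify $\theta^\perp$ with $\R^d$ through a convergent sequence of isometries.

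\subsection{The costs}
Define
\[
Z:=\prod_i(1+e^{-a_i}),\qquad \mu(S):=\frac{e^{-a(S)}}Z,\qquad p_i:=\frac1{1+e^{a_i}},\qquad
T_0:=-d\log\tau+\frac{d+1}2\log s-\log Z .
\]
Under $\mu$, the indices belong to $S$ independently, with probabilities $p_i$. Let $\xi_0(S,y)$ be defined as $\xi(S,y)$, with $T_0$ in place of $T$. Its normal coordinate $u(S)=T_0-a(S)$ satisfies
\begin{equation}\label{e:tilt}
1=\mu(S)\,e^{-u(S)}\,\tau^{-d}s^{(d+1)/2}.
\end{equation}
Its tangential part is $(g(S)-y')/\tau$, where $y'=y-\tau T_0(\ell-\theta)$ does not depend on the marks.

We have $\int_0^\infty\log(1+e^{-a})\,da=\int_0^\infty a(1+e^a)^{-1}da=\pi^2/12$. So $\log Z$ and $\bar a:=\sum_ip_ia_i$ both have mean $\pi^2s/12+o(1)$ and variance $O(s)$. Also $-d\log\tau=\pi^2s/6+O(\log s)$. It follows that $T_0/s\to\pi^2/12$ in probability, and that $x_n:=(T_0-\bar a)/\sqrt s$ is tight.

The characteristic function $\chi$ of $a(S)-\bar a$ under $\mu$ obeys
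\begin{equation}\label{e:chi}
|\chi(v)|\le\exp\Big(-\sum_ip_i(1-p_i)(1-\cos va_i)\Big).
\end{equation}

\begin{lem}\label{l:first}
Condition on the costs, and suppose that at least $s/4$ of them lie in $[1/2,1]$. The expected number of points $\xi_0(S,y)$, $S\ne\emptyset$, in the unit ball about $x$ is at most $Ce^{-\theta\cdot x}$.
\end{lem}

\begin{proof}
By \eqref{e:chi}, $|\chi(v)|\le e^{-csv^2}$ for $|v|\le1$. Esseen's concentration inequality gives $\mu(|u(S)-\theta\cdot x|\le1)\le Cs^{-1/2}$. Moreover, $\mu(|S|<cs)\le e^{-cs}$. By Lemma \ref{l:four}, $g(S)$ lies in a given ball of radius $\tau$ with probability at most $C\tau^d|S|^{-d/2}$. Sum over $S$ using \eqref{e:tilt}.
\end{proof}

The measures $s^{-1}\sum_ie^{-a_i/2}\delta_{a_i}$ converge weakly, in probability, to $e^{-a/2}da$. To prove convergence in law, we may therefore pass to subsequences, use Skorokhod's representation and condition on the costs. In the next subsection the costs are deterministic, $x_n\to x_\infty$, and
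\begin{equation}\label{e:lln}
\frac1s\sum_iF(a_i)\to\int_0^\infty F(a)\,da\qquad\text{for every continuous }F=O(e^{-a/2}).
\end{equation}
We may also assume that the covariance $\Sigma_n$ of $\nu$ converges to a matrix $\Sigma$, which is positive definite by Lemma \ref{l:four}.

By \eqref{e:lln}, we have $\sum p_i(1-p_i)\sim s/2$, $\sum p_i^2\sim c_*s$ with $c_*=\log2-1/2$, and $\sum p_i(1-p_i)a_i^2\sim\pi^2s/6$. Lyapunov's theorem gives $\chi(v/\sqrt s)\to e^{-\pi^2v^2/12}$. Keeping only the costs below $1/R$ in \eqref{e:chi} gives $|\chi(v)|\le e^{-c_Rsv^2}$ for $|v|\le R$. Let $\varphi$ be the $N(0,\pi^2/6)$ density. By dominated convergence,
\begin{equation}\label{e:llt}
\sqrt s\;\mu(u(S)\in du)\longrightarrow\varphi(x_\infty)\,du
\end{equation}
when both sides are tested against continuous integrable functions with compactly supported Fourier transform. Convergence for these functions implies vague convergence \cite[Theorem 10.7]{Bre}.

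\subsection{The factorial moments}
Put $G_n=s^{-1/2}\sum_ip_ig_i$. By Lyapunov's theorem, $G_n$ converges in law to $G\sim N(0,c_*\Sigma)$. Let $\psi$ be the $N(0,\Sigma/2)$ density.

\begin{lem}\label{l:mom}
Fix $k\ge1$, $\zeta\in\R^d$, and bounded boxes $D_j=I_j\times U_j$ in normal and tangential coordinates. For $y_1,\dots,y_k\in\mathcal Y_n$,
\[
\sum_{S_1,\dots,S_k\text{ distinct}}\E\Big[e^{\mathrm i\zeta\cdot G_n}\prod_{j=1}^k\ind_{\{\xi_0(S_j,y_j)\in D_j\}}\Big]
\longrightarrow\varphi(x_\infty)^k\,\E\big[e^{\mathrm i\zeta\cdot G}\psi(G)^k\big]\prod_{j=1}^k|U_j|\int_{I_j}e^{-u}du .
\]
\end{lem}

\begin{proof}
The empty set does not contribute, since $T_0\to\infty$. Call a $k$-tuple \emph{regular} if it has the following two properties.
\begin{itemize}
\item Each pattern in $\{0,1\}^k$ equals $(\ind_{S_j}(i))_{j\le k}$ for at least $c_ks$ indices $i$.
\item The numbers $|S_j\cap S_l|$, $j\le l$, and $\sum_{i\in S_j}p_i$ are within $s^{3/4}$ of their means under $\mu^{\otimes k}$.
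\end{itemize}
For small $c_k>0$, Bernstein's inequality bounds the $\mu^{\otimes k}$-mass of the irregular tuples by $Ce^{-c\sqrt s}$.

\emph{Irregular tuples.} Consider an irregular tuple of distinct nonempty sets whose indicator vectors have rank $r$. Select $r$ linearly independent ones. We claim that they form an irregular $r$-tuple. This is clear if $r=k$. If $r<k$, one of the other indicators is a linear combination of the selected ones. If all $2^r$ patterns occurred, each coefficient would be $0$ or $1$, and at most one would be $1$. This contradicts the sets being distinct and nonempty.

An $r$-dimensional space contains at most $2^r$ vectors with entries in $\{0,1\}$. The selected sets thus have a bounded number of completions. Their incidence matrix has an invertible $r\times r$ integer submatrix, so their sums of marks have joint density at most $\|\nu\|_\infty^r$. The tangential conditions therefore hold with probability $O(\tau^{rd})$. By \eqref{e:tilt}, at most $C\tau^{-rd}s^{r(d+1)/2}e^{-c\sqrt s}$ irregular $r$-tuples satisfy the normal conditions. The total contribution of irregular tuples tends to zero.

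\emph{Regular tuples.} The joint characteristic function of $G_n$ and the vectors $g(S_j)/\sqrt s$ is
\[
\Phi(v_1,\dots,v_k)=\prod_i\hat\nu\Big(s^{-1/2}\Big(p_i\zeta+\sum_j\ind_{S_j}(i)v_j\Big)\Big).
\]
Write $|v|_\Sigma^2=v\cdot\Sigma v$. The marks are centered with bounded third moments. Taylor expansion and regularity give
\begin{equation}\label{e:Phi}
\Phi(v_1,\dots,v_k)\longrightarrow\exp\Big(-\frac{c_*}2\Big|\zeta+\sum_jv_j\Big|_\Sigma^2-\frac14\sum_j|v_j|_\Sigma^2\Big),
\end{equation}
uniformly on compact sets and over regular tuples.

To control the tails, keep for each $j$ only $L=\lceil c_ks\rceil$ indices that belong to $S_j$ alone. By the inequality of arithmetic and geometric means, the modulus of the product of their factors is at most the average of the functions $|\hat\nu((v_j+p_i\zeta)/\sqrt s)|^L$. By Lemma \ref{l:four},
\[
\int_{|v|>R}|\hat\nu(v/\sqrt s)|^Ldv\le\int_{|v|>R}e^{-c|v|^2}dv+Cs^{d/2}e^{-cs},\qquad R\ge0 .
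\]
Hence \eqref{e:Phi} also holds in $L^1(\R^{kd})$, uniformly over regular tuples.

The limit in \eqref{e:Phi} is the characteristic function of $(G,G+N_1,\dots,G+N_k)$, where the $N_j$ are independent of each other and of $G$, with density $\psi$. Since $y_j'/\sqrt s\to0$, Fourier inversion shows that each regular tuple with all $u(S_j)\in I_j$ contributes
\[
\tau^{kd}s^{-kd/2}\Big(\E\big[e^{\mathrm i\zeta\cdot G}\psi(G)^k\big]\prod_j|U_j|+o(1)\Big).
\]
By \eqref{e:tilt} and \eqref{e:llt}, the number of these tuples is $\tau^{-kd}s^{kd/2}\big(\varphi(x_\infty)^k\prod_j\int_{I_j}e^{-u}du+o(1)\big)$. Multiplying the two expressions proves the lemma.
\end{proof}

\subsection{The random centering}

\begin{proof}[Proof of Proposition \ref{p:main}]
Because $n^{-1/2}/\tau\to\infty$, one set $S$ cannot give two points in a fixed bounded region for large $n$. Summing Lemma \ref{l:mom} over the targets therefore gives all joint factorial moments of the counts of the points $\xi_0(S,y)$ in disjoint boxes, weighted by $e^{\mathrm i\zeta\cdot G_n}$. These counts have bounded moments of every order. In any joint subsequential limit with $G_n$, their conditional factorial moments given $G$ are those of a PPP with intensity
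\[
J\varphi(x_\infty)\psi(G)\,e^{-\bar\theta\cdot\xi}d\xi .
\]
Poisson laws are determined by their moments, so this identifies the joint limit.

Let $\psi_n$ be the $N(0,\Sigma_n/2)$ density, and define
\[
T:=T_0-\log\big(J\varphi(x_n)\psi_n(G_n)\big).
\]
The difference $T-T_0$ is tight. Since $\theta\cdot\ell=1$, translation by $(T-T_0)\ell$ removes the random factor from the intensity. The resulting limit does not depend on the subsequence or on the costs, which proves (1).

For (2), let $\Omega_n$ be the event that the hypothesis of Lemma \ref{l:first} holds and $|T-T_0|\le R$, with $R$ large. Cover the ball of radius $1+R|\ell|$ about $x$ by unit balls and apply that lemma.

For (3), the proof of Lemma \ref{l:mom} shows that, with probability tending to one, all pairs in a compact set are regular. A regular pair has $|S\triangle S'|=2\sum_ip_i(1-p_i)+O(s^{3/4})=(1+o(1))s$.
\end{proof}

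\begin{proof}[Proof of Theorem \ref{t:local}]
Apply Lemma \ref{l:couple} and Proposition \ref{p:main}(1), with $\ell=\theta$ and the $2^d$ targets of \eqref{e:dec}. The configurations omitted from $\Xi_n$ have either $\theta\cdot\xi=T\to\infty$ or $\theta\cdot\xi\le T-s^3\to-\infty$, so they do not affect the limit.
\end{proof}

\end{document}
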